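# Blending Learning and Inference at a Sharp Linear Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we prove explicit global linear rates for the learning-inference blending algorithm of Hazan, Schwing, McAllester and Urtasun, whose convergence theorem gives no rate. On any factor graph and from any starting point, each iteration of the unmodified algorithm multiplies the optimality gap by at most $1-1/(\kappa\chi)$. Here $\chi$ is the usual condition number of the gradient step, and $\kappa$ depends only on the strength $B$ of the strongest interaction. In particular, $\kappa$ is independent of the size of the graph, its degrees, the order of its factors, the number of labels and the unary potentials. For pairwise models $\kappa=\cosh^2(B/2)$, and this constant is optimal. We show that no uniform contraction holds on general region graphs, and that one additional local operation restores it at a rate independent of the number of regions. The analysis also gives a rate for multi-marginal Sinkhorn iterations that is independent of the number of marginals.

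## 1. Introduction

Training a structured predictor requires inference, because the gradient of the loss is an expectation under the current model. On graphs with cycles this expectation is approximated by message passing, and solving that problem anew for every gradient is expensive. Hazan et al. (2012) treat the messages and the parameters as variables of one convex program, and alternate a single sweep of message updates with a single gradient step. Their main theorem states that at positive temperature the objective and the beliefs converge to their optimal values.

That theorem does not say what is lost by using only one sweep. Information travels slowly through a large graph, so one might expect the number of iterations to grow with the model. Later work has not excluded this. It gives sublinear rates, linear rates with instance-dependent error-bound constants, linear rates for other algorithms or objectives, and a linear rate that assumes the contraction of message passing as a hypothesis.

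We prove that message passing contracts. On every pairwise graph, one sweep multiplies the inference gap by at most $\tanh^2(B/2)$, where $B$ bounds the range of an edge potential divided by its temperature. No weak-coupling assumption is needed. A bound depending only on $B$ also holds for factors of arbitrary order. The reason is that each factor experiences a sweep as one round of iterative proportional fitting, and the progress of that round controls the cost of making the factor consistent with its neighbors. These costs add up over the factors with no loss. We then show that blending needs at most $\kappa\chi\log(1/\zeta)$ iterations, rounded up, to reduce the gap by a factor $\zeta$. The standard bound for gradient descent with exact inference is $\chi\log(1/\zeta)$.

Section 2 recalls the program and the algorithm. Section 3 proves the main result, Theorem 5. Section 4 shows that its pairwise constant is optimal and that its assumption on the graph cannot be dropped. Section 5 treats arbitrary region graphs, and Section 6 compares the results with earlier work.

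## 2. Background

A region $r$ is a nonempty set of variables with finite label sets, and $y_r\in\mathcal Y_r$ is a labeling of these variables. In a region graph, each region has parents $\mathrm{pa}(r)$ that strictly contain it and children $\mathrm{ch}(r)$ that it strictly contains. We merge the training examples into one region graph by taking their disjoint union, and write $\bar y$ for the training labels.

Each region has a loss $\ell_r$, a feature vector $\phi_r$, a potential $\theta_r=\ell_r+w^\top\phi_r$ and a temperature $T_r=\epsilon c_r>0$, where $c_r$ is its counting number. The main theorem of Hazan et al. (2012) concerns $c_r=1$, and their extension allows any $c_r>0$. Messages $\lambda_{r\to p}(y_r)$ define

$$\delta_r(y_r)=\sum_{s\in \mathrm{ch}(r)}\lambda_{s\to r}(y_s)-\sum_{p\in \mathrm{pa}(r)}\lambda_{r\to p}(y_r),\qquad b_r\propto e^{(\theta_r+\delta_r)/T_r}.$$

The distributions $b_r$ are the beliefs. For $C>0$, the inference and learning objectives are

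$$G_w(\lambda)=\sum_r T_r\log\sum_{y_r}e^{(\theta_r(y_r)+\delta_r(y_r))/T_r},\qquad F(w,\lambda)=G_w(\lambda)-\sum_r\theta_r(\bar y_r)+\frac C2\|w\|^2 .$$

Since $\sum_r\delta_r(\bar y_r)=0$, we have $F=-\sum_rT_r\log b_r(\bar y_r)+\frac C2\|w\|^2\ge\frac C2\|w\|^2$. Adding a constant to a message changes neither the objectives nor the beliefs. To *center* a message is to subtract its average.

### 2.1 The blending algorithm

Write $\operatorname{osc}f=\max f-\min f$. Fix $L\ge0$ such that

$$\sum_r\frac{\operatorname{osc}(v^\top\phi_r)^2}{4T_r}\le L\|v\|^2\quad\text{for all }v,\qquad\text{and set}\quad \chi=1+\frac LC. \tag{1}$$

The second derivative of $F(\cdot,\lambda)$ in direction $v$ is $\sum_r\operatorname{Var}_{b_r}(v^\top\phi_r)/T_r+C\|v\|^2$. Hence $L+C$ is a Lipschitz constant of its gradient.

> **One iteration of blending (Hazan et al., 2012)**
>
> 1. *Sweep.* Visit every region $r$ once, in any order. For all $p\in\mathrm{pa}(r)$ compute
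> $$\mu_{p\to r}(y_r)=T_p\log\sum_{y_p\setminus y_r}e^{(\theta_p(y_p)+\delta_p(y_p)-\lambda_{r\to p}(y_r))/T_p},$$
> and then set
> $$\lambda_{r\to p}\leftarrow\frac{T_p}{T_r+\sum_{p'\in\mathrm{pa}(r)}T_{p'}}\Big(\theta_r+\sum_{s\in\mathrm{ch}(r)}\lambda_{s\to r}+\sum_{p'\in\mathrm{pa}(r)}\mu_{p'\to r}\Big)-\mu_{p\to r}.$$
> 2. *Gradient step.* Set $w\leftarrow w-\nabla_wF(w,\lambda)/(L+C)$.

The update at $r$ multiplies each parent belief by a function of $y_r$. Substitution shows that afterwards the marginal of each parent belief on $r$ equals the new $b_r$.

### 2.2 Gaps and divergences

A family of distributions $(q_r)$ is *consistent* if $q_r$ is the marginal of $q_p$ whenever $p\in\mathrm{pa}(r)$. Let $H$ denote entropy. For any family, the definition of the beliefs gives

$$G_w(\lambda)=\sum_r\Big(\langle q_r,\theta_r+\delta_r\rangle+T_rH(q_r)+T_r\,\mathrm{KL}(q_r\|b_r)\Big). \tag{2}$$

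For a consistent family, $\sum_r\langle q_r,\delta_r\rangle=0$.

The function $G_w$ is the Lagrange dual of maximizing $\sum_r(\langle q_r,\theta_r\rangle+T_rH(q_r))$ over consistent families. The uniform family is consistent and positive, so $G_w$ has a minimizer $\lambda^w$ (Rockafellar, 1970, Theorem 28.2). The gradient of $G_w$ in $\lambda_{r\to p}$ is the marginal of $b_p$ minus $b_r$, so the beliefs $b^w$ at $\lambda^w$ are consistent. By (2), the *inference gap* $\Gamma=G_w(\lambda)-G_w(\lambda^w)$ satisfies

$$\Gamma=\sum_rT_r\,\mathrm{KL}(b^w_r\|b_r)\le\sum_rT_r\,\mathrm{KL}(q_r\|b_r)\qquad\text{for every consistent }q. \tag{3}$$

Suppose the update at $r$ changes $\lambda,b$ to $\lambda',b'$. Apply (2) at both points with $q=b'$. The message terms cancel, because $b'$ is consistent on the edges whose messages changed. Hence

$$G_w(\lambda)-G_w(\lambda')=\sum_{s\in\{r\}\cup\mathrm{pa}(r)}T_s\,\mathrm{KL}(b'_s\|b_s). \tag{4}$$

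We write $S$ for the total decrease of $G_w$ in a sweep.

The function $\min_\lambda F(w,\lambda)$ is finite and strongly convex, so $F$ has a minimizer $(w^*,\lambda^*)$, with beliefs $b^*$. Using (2) with $q=b^*$, together with $\nabla_wF(w^*,\lambda^*)=0$, the *optimality gap* is

$$\Delta=F(w,\lambda)-F(w^*,\lambda^*)=\frac C2\|w-w^*\|^2+\sum_rT_r\,\mathrm{KL}(b^*_r\|b_r). \tag{5}$$

A rate for $\Delta$ is therefore also a rate for the parameters and the beliefs.

## 3. Couplings and contraction

We first study a single factor with variables $y_1,\dots,y_k$. Let $\mathcal P_B$ be the set of distributions $P=KU/Z$, where $U$ is a positive product distribution, $1\le K\le e^B$ and $Z=\mathbb E_UK$. This set is closed under multiplying by a positive function of one variable and normalizing. We write $P_j$ for the $j$-th marginal of $P$. The first lemma bounds the cost of changing the marginals.

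**Lemma 1.** *Let $P\in\mathcal P_B$ and let $q_1,\dots,q_k$ be positive distributions. There is a distribution $Q$ with marginals $q_j$ such that*

$$\mathrm{KL}(Q\|P)\le e^B\sum_j\mathrm{KL}(q_j\|P_j).$$

*If $k=2$ and $q_1=P_1$, then $e^B$ can be replaced by $\cosh^2(B/2)$.*

**Proof:** Since $\operatorname{Var}f=\min_a\mathbb E(f-a)^2$, every $P=KU/Z\in\mathcal P_B$ satisfies

$$\operatorname{Var}_Uf\le Z\operatorname{Var}_Pf\le e^B\operatorname{Var}_Uf.$$

The variances of functions $f_j(y_j)$ add under $U$, so

$$\sum_j\operatorname{Var}_Pf_j\le e^B\operatorname{Var}_P\Big(\sum_jf_j\Big). \tag{6}$$

For $k=2$, let $f_1,f_2$ have unit variance and correlation $\rho$ under $P$. The functions $f_1\pm f_2$ have equal variances under $U$, so $2+2|\rho|\le e^B(2-2|\rho|)$. This says $|\rho|\le\tanh(B/2)$. Functions of arbitrary variance with correlation $\rho$ satisfy $\operatorname{Var}(f_1+f_2)\ge(1-\rho^2)\operatorname{Var}f_2$. Therefore

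$$\operatorname{Var}_Pf_2\le\cosh^2(B/2)\operatorname{Var}_P(f_1+f_2). \tag{7}$$

For $s\in[0,1]$ put $m_j^s=(1-s)P_j+sq_j$. In a minimal exponential family on a finite set, the map from natural to mean parameters is a diffeomorphism onto the interior of the set of mean parameters (Wainwright and Jordan, 2008, Chapter 3). So there are functions $f_j^s$, smooth in $s$ and zero at $s=0$, such that $Q^s=P\exp(\sum_jf_j^s)$ is a distribution with marginals $m_j^s$. Each $Q^s$ lies in $\mathcal P_B$.

Let $\varphi(s)=\mathrm{KL}(Q^s\|P)=\sum_j\langle m_j^s,f_j^s\rangle$, and use dots for derivatives in $s$. Normalization gives $\mathbb E_{Q^s}\sum_j\dot f_j^s=0$. Thus $\varphi'=\sum_j\langle q_j-P_j,f_j^s\rangle$, and

$$\varphi''=\sum_j\langle q_j-P_j,\dot f_j^s\rangle=\Big\langle\dot Q^s,\sum_j\dot f^s_j\Big\rangle=\operatorname{Var}_{Q^s}\Big(\sum_j\dot f_j^s\Big).$$

Let $I_j=\sum_{y_j}(q_j-P_j)^2/m_j^s$, which is the second derivative of $\mathrm{KL}(m_j^s\|P_j)$. By Cauchy–Schwarz, $\varphi''\le\sum_j(I_j\operatorname{Var}_{Q^s}\dot f_j^s)^{1/2}$. With (6) this gives $\varphi''\le e^B\sum_jI_j$. In the special case $I_1=0$, and (7) gives $\varphi''\le\cosh^2(B/2)I_2$. All these divergences vanish at $s=0$ together with their first derivatives. Integrate twice and take $Q=Q^1$. $\square$

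Lemma 1 measures all the marginal errors at the same moment. A sweep corrects them one after another, and each correction disturbs the earlier ones. We now bound the total disturbance independently of $k$. Define

$$\kappa_2(B)=\cosh^2(B/2),\qquad \kappa_\infty(B)=1+36\,e^{3B}(e^B-1)^2 .$$

**Lemma 2.** *Let $P^0\in\mathcal P_B$ and let $q_1,\dots,q_k$ be positive distributions. For $j=1,\dots,k$ put*

$$P^j(y)=P^{j-1}(y)\,\frac{q_j(y_j)}{P_j^{j-1}(y_j)},\qquad d_j=\mathrm{KL}(P^j\|P^{j-1})=\mathrm{KL}(q_j\|P_j^{j-1}).$$

*There is a distribution $Q$ with marginals $q_j$ such that $\mathrm{KL}(Q\|P^0)\le\kappa_\infty(B)\sum_jd_j$. If $k=2$, then $\kappa_\infty$ can be replaced by $\kappa_2$.*

**Proof:** Every $Q$ with marginals $q_j$ satisfies

$$\mathrm{KL}(Q\|P^{j-1})=\mathrm{KL}(Q\|P^j)+d_j. \tag{8}$$

If $k=2$, apply Lemma 1 to $P^1$, whose first marginal is $q_1$. This gives $\mathrm{KL}(Q\|P^0)\le d_1+\kappa_2(B)d_2$.

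For general $k$, put $A=e^B$ and $\omega=A-1$. If $\omega=0$, take $Q=P^k$. Otherwise, by (8) and Lemma 1 applied to $P^k$, it suffices to prove

$$\sum_j\mathrm{KL}(q_j\|P_j^k)\le36A^2\omega^2\sum_jd_j. \tag{9}$$

Write $P^j=KU^j/Z_j$, where $U^j=v_1\otimes\dots\otimes v_j\otimes u_{j+1}\otimes\dots\otimes u_k$ for distributions $u_j,v_j$. Put $U=U^0$, $V=U^k$ and $\Lambda=\mathrm{KL}(V\|U)$. Let $K_j=\mathbb E_{U^j}[K\mid y_j]$ and $K'_j=\mathbb E_V[K\mid y_j]$. Then $K_j,K_j',Z_j\in[1,A]$, and

$$P_j^{j-1}=u_jK_j/Z_{j-1},\qquad q_j=v_jK_j/Z_j,\qquad P_j^k=v_jK_j'/Z_k .$$

*Step 1: the change in the product distribution.* The function $h(a,b)=a\log(a/b)-a+b$ is nonnegative and homogeneous of degree one. With $s=Z_j/Z_{j-1}$,

$$Z_jd_j=\sum_{y_j}K_j\,h(v_j,su_j)\ge\sum_{y_j}h(v_j,su_j)=\mathrm{KL}(v_j\|u_j)+s-1-\log s.$$

Since $s-1\ge\log s$, summing over $j$ gives

$$\Lambda\le A\sum_jd_j. \tag{10}$$

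*Step 2: reduction to squared norms.* Put $a_j=K_j-Z_j$ and $a_j'=K_j'-Z_k$, and take their norms in $L^2(v_j)$. Bounding KL by the chi-square divergence,

$$\mathrm{KL}(q_j\|P_j^k)\le Z_k\Big\|\frac{a_j}{Z_j}-\frac{a_j'}{Z_k}\Big\|^2\le2A\|a_j-a_j'\|^2+\frac{2(Z_k-Z_j)^2}{Z_k}\|a_j'\|^2 .$$

Pinsker's inequality gives $(Z_k-Z_j)^2\le\omega^2\,\mathrm{KL}(V\|U^j)/2\le\omega^2\Lambda/2$. The $a'_j$ are projections of $K-Z_k$ onto mutually orthogonal subspaces of $L^2(V)$, so $\sum_j\|a_j'\|^2\le\operatorname{Var}_VK\le AZ_k$. Hence

$$\sum_j\mathrm{KL}(q_j\|P_j^k)\le2A\sum_j\|a_j-a_j'\|^2+A\omega^2\Lambda. \tag{11}$$

*Step 3: a martingale bound.* For $1\le j\le k+1$ let $M_j=\mathbb E_V[K\mid y_j,\dots,y_k]-(A+1)/2$, so that $|M_j|\le\omega/2$. For $j\le k$ put

$$\xi_j=M_j-M_{j+1},\qquad \sigma_j^2(y_{>j})=\mathbb E_{y_j\sim v_j}\xi_j^2.$$

Regard $X(y)=(\xi_j(\cdot,y_{>j}))_{j\le k}$ as a vector in $\bigoplus_jL^2(v_j)$. Then

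$$\mathbb E_UX=(a_j)_j,\qquad \mathbb E_VX=(a_j')_j,\qquad\|X\|^2=\sum_j\sigma_j^2 .$$

The $\xi_j$ are reverse martingale differences under $V$, so $\mathbb E_V\|X\|^2=\operatorname{Var}_VK\le\omega^2/4$.

To bound the same expectation under $U$, fix $y_{>j}$ and let $x=(M_j^2-M_{j+1}^2)/(2\omega^2)$. Then $|x|\le1/8$, $|x|\le|\xi_j|/(2\omega)$ and $\mathbb E_{v_j}x=\sigma_j^2/(2\omega^2)$. The entropy inequality $\mathbb E_vf\le\mathrm{KL}(v\|u)+\log\mathbb E_ue^f$ gives

$$\frac{\sigma_j^2}{4\omega^2}\le\mathbb E_{v_j}(x-x^2)\le\mathbb E_{v_j}\log(1+x)\le\mathrm{KL}(v_j\|u_j)+\mathbb E_{u_j}x .$$

Average over $y_{>j}$ under $U$ and sum over $j$. The last terms telescope to at most $1/8$, so $\mathbb E_U\|X\|^2\le\omega^2(4\Lambda+\frac12)$.

Finally, $\sum_y(\sqrt U-\sqrt V)^2\le\min\{2,\Lambda\}$. Writing $U-V=(\sqrt U-\sqrt V)(\sqrt U+\sqrt V)$ and applying Cauchy–Schwarz,

$$\sum_j\|a_j-a_j'\|^2=\|\mathbb E_UX-\mathbb E_VX\|^2\le2\min\{2,\Lambda\}\,\omega^2\Big(4\Lambda+\frac34\Big)\le\frac{35}2\,\omega^2\Lambda .$$

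Together with (10) and (11), this proves (9). $\square$

The map $P^0\mapsto P^k$ is one round of the multi-marginal Sinkhorn algorithm. Let $Q^*$ minimize $\mathrm{KL}(Q\|P^0)$ over distributions with marginals $q_j$. By (8), the minimizer is the same for every iterate, and Lemma 2 gives

$$\mathrm{KL}(Q^*\|P^k)\le\Big(1-\frac1{\kappa_\infty(B)}\Big)\mathrm{KL}(Q^*\|P^0), \tag{12}$$

whatever the number of marginals.

We now pass from one factor to a graph. A region graph is a *factor graph* if every region is either *inner*, with no children, or *outer*, with no parents and partitioned by its children. List the children of an outer region $\alpha$ in the order of the sweep, and write $y_\alpha=(y_1,\dots,y_k)$ for their labels.

We say that the model has *strength at most $B$* at $w$ if every outer region admits indices $1=j_0<j_1<\dots<j_n=k$ and a representation

$$\frac{\theta_\alpha(y_\alpha)}{T_\alpha}=\sum_{l=1}^n\psi_l(y_{j_{l-1}},\dots,y_{j_l})+\sum_{j=1}^kf_j(y_j),\qquad\operatorname{osc}\psi_l\le B. \tag{13}$$

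The intervals $J_l=\{j_{l-1},\dots,j_l\}$ are the *links*. A single link is always allowed, so every factor graph has strength at most $\max_\alpha\operatorname{osc}(\theta_\alpha)/T_\alpha$ in every order. Allowing several links lets a long chain count only as its strongest link. We put $\kappa(B)=\kappa_2(B)$ if all links have two elements, as in a pairwise model, and $\kappa(B)=\kappa_\infty(B)$ otherwise.

**Lemma 3.** *On a factor graph of strength at most $B$, the inference gap before a sweep satisfies $\Gamma\le\kappa(B)S$. Equivalently, the sweep multiplies the inference gap by at most $1-1/\kappa(B)$.*

**Proof:** The belief of an inner region $i$ changes only at its own update, say from $b_i$ to $q_i$. The belief of an outer region $\alpha$ passes through distributions $P^0=b_\alpha,P^1,\dots,P^k$, defined as in Lemma 2 with the $q_i$ of its children as targets. Call the corresponding divergences $d_{\alpha,j}$. By (4),

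$$S=\sum_iT_i\,\mathrm{KL}(q_i\|b_i)+\sum_\alpha T_\alpha\sum_jd_{\alpha,j}.$$

Fix $\alpha$. Each $\log P^j$ has the form (13) with the same $\psi_l$. Summing out the variables outside a link produces only functions of its endpoints, one variable at a time. So the marginal of $P^j$ on any link lies in $\mathcal P_B$.

The marginals of $P^{j_{l-1}},\dots,P^{j_l}$ on $J_l$ form a round as in Lemma 2, with a trivial first step. Hence there is a distribution $Q_l$ on $J_l$, with the target marginals, such that

$$\mathrm{KL}\big(Q_l\,\|\,P^{j_{l-1}}_{J_l}\big)\le\kappa(B)\sum_{j_{l-1}<j\le j_l}d_{\alpha,j}.$$

The distribution $Q_\alpha=q_1(y_1)\prod_lQ_l(y_{J_l}\mid y_{j_{l-1}})$ has all the target marginals. By (13), $P^0$ factorizes into conditionals in the same way. The conditional law of $y_{J_l}$ given $y_{j_{l-1}}$ is the same under $P^0$ and $P^{j_{l-1}}$, because their ratio depends only on $y_1,\dots,y_{j_{l-1}}$. Also, $Q_l$ and $P^{j_{l-1}}$ have the same marginal at $j_{l-1}$. The chain rule therefore gives

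$$\mathrm{KL}(Q_\alpha\|b_\alpha)=d_{\alpha,1}+\sum_l\mathrm{KL}\big(Q_l\,\|\,P^{j_{l-1}}_{J_l}\big)\le\kappa(B)\sum_jd_{\alpha,j}.$$

The family $(q_i,Q_\alpha)$ is consistent, and (3) completes the proof. $\square$

The gradient step uses beliefs that are still inconsistent. The next lemma, valid on any region graph, shows that the progress of the sweep compensates for this error.

**Lemma 4.** *Suppose the sweep of an iteration satisfies $\Gamma\le\kappa S$ with $\kappa\ge1$. Then the iteration multiplies $\Delta$ by at most $1-1/(\kappa\chi)$.*

**Proof:** Let $\lambda',b'$ be the messages and beliefs after the sweep. The remaining inference gap is $\Gamma'=\Gamma-S\le(\kappa-1)S$. Put $g=\nabla_wF(w,\lambda')$ and $g^w=\nabla_wF(w,\lambda^w)$. For a unit vector $v$, Pinsker's inequality, (1) and (3) give

$$v^\top(g^w-g)\le\sum_r\operatorname{osc}(v^\top\phi_r)\sqrt{\mathrm{KL}(b_r^w\|b_r')/2}\le\sqrt{2L\Gamma'} .$$

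The function $F-\frac C2\|w\|^2$ is jointly convex, and $\nabla_\lambda F(w,\lambda^w)=0$. Thus

$$F(w^*,\lambda^*)\ge F(w,\lambda^w)+\langle g^w,w^*-w\rangle+\frac C2\|w^*-w\|^2\ge F(w,\lambda^w)-\frac{\|g^w\|^2}{2C}.$$

The gradient step decreases $F$ by some $W\ge\|g\|^2/(2(L+C))$. Combining these bounds,

$$\Delta\le\Gamma+\frac{\|g^w\|^2}{2C}\le\kappa S+\Big(\sqrt{\chi W}+\sqrt{(\chi-1)(\kappa-1)S}\Big)^2 .$$

The cross term of the square is at most $\chi(\kappa-1)W+(\chi-1)S$. Collecting terms gives $\Delta\le\kappa\chi(S+W)$. The gap after the iteration is $\Delta-S-W$. $\square$

**Theorem 5.** *Run the blending algorithm on a factor graph from any $(w_0,\lambda_0)$, and let $\Delta_t$ be the gap after $t$ iterations. If the model has strength at most $B_t$ at $w_t$, then*

$$\Delta_{t+1}\le\Big(1-\frac1{\kappa(B_t)\,\chi}\Big)\Delta_t .$$

*All iterates lie in the ball $\|w\|^2\le2F(w_0,\lambda_0)/C$. If $B$ bounds the strength on this ball, then*

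$$\frac C2\|w_t-w^*\|^2+\sum_rT_r\,\mathrm{KL}(b_r^*\|b_r^t)=\Delta_t\le\Big(1-\frac1{\kappa(B)\,\chi}\Big)^t\Delta_0 .$$

*Moreover, the centered messages converge geometrically to optimal messages.*

**Proof:** The first inequality follows from Lemmas 3 and 4. The ball contains the iterates because $F$ never increases and $F\ge\frac C2\|w\|^2$. The second display then follows from (5).

Throughout iteration $t$ the gap is at most $\Delta_t$. By (5), the beliefs at all intermediate points converge geometrically to $b^*$, which is positive and consistent. Up to a constant, an update adds to $\lambda_{r\to p}$ the function $T_p\log(b'_r/\sum_{y_p\setminus y_r}b_p)$. These increments decay geometrically, so the centered messages converge geometrically. Their limit is optimal by continuity. $\square$

For an illustration, take $N$ regions with $T_r=\epsilon$, $\|\phi_r\|\le1$, $0\le\ell_r\le1$ and $|\mathcal Y_r|\le m$. Regularize the average loss, so that $C=\gamma N$, and start at zero. We may take

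$$\chi=1+\frac1{\gamma\epsilon},\qquad B=\frac1\epsilon\Big(1+2\sqrt{2(1+\epsilon\log m)/\gamma}\Big).$$

The resulting rate depends neither on the graph nor on the number of training examples.

Lemma 3 also allows $T_i=0$ for inner regions that carry no potential. Omit their terms from $G_w$ and restrict to messages with $\delta_i=0$, a condition the update preserves. Equations (2)–(4) hold on this subspace, and the same proof applies with $q_i$ the common marginal produced by the update. When the outer regions are chains that are monotone in the sweep order, this is sum-product sequential tree-reweighted message passing (Kolmogorov, 2006; Meltzer et al., 2009). Each of its sweeps thus multiplies the gap by at most $\tanh^2(B/2)$, however long the chains are.

## 4. Worst-case evaluation

Both examples below have labels $\pm1$, temperatures $T_r=1$ and no features. Hence $\chi=1$ and $\Delta=\Gamma$.

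### 4.1 A cycle

**Proposition 6.** *For every $B>0$ there is a pairwise model of strength at most $B$ for which the supremum of $\Delta_1/\Delta_0$ over initial messages equals $1-1/\kappa_2(B)=\tanh^2(B/2)$. For some initial messages, $\Delta_{t+1}/\Delta_t\to\tanh^4(B/2)$.*

**Proof:** Take the cycle $1,2,3,4$ with edge potentials $\frac B2y_iy_j$ and no unary potentials. Put $\tau=\tanh(B/2)$. Zero messages give uniform marginals and are therefore optimal.

Give the edges alternating signs $s_e$. Set $\lambda_{i\to e}=s_ehy_i$ for odd $i$, and $\lambda_{i\to e}=s_egy_i$ for even $i$. Then $\delta_i=0$, and

$$\Delta=4\log(\cosh h\cosh g+\tau\sinh h\sinh g)=2(h^2+g^2+2\tau hg)+O(h^4+g^4).$$

Sweep in the order $1,3,2,4$. At an odd node, $\mu_{e\to i}=s_ey_i\operatorname{artanh}(\tau\tanh g)$ up to a constant, and the two incoming messages cancel. Even nodes behave symmetrically. So the sweep preserves the form of the centered messages, with

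$$\tanh h'=-\tau\tanh g,\qquad\tanh g'=\tau^2\tanh g .$$

Start from $h=-\tau g$. As $g\to0$, we have $\Delta_0\sim2(1-\tau^2)g^2$ and $\Delta_1\sim2\tau^2(1-\tau^2)g^2$, which matches the bound of Theorem 5. For fixed $g\ne0$, we have $g_{t+1}/g_t\to\tau^2$ and $\Delta_{t+1}\sim2\tau^2(1-\tau^2)g_t^2$. This gives the limit $\tau^4$. $\square$

Thus $\kappa_2$ cannot be lowered in Theorem 5. Even asymptotically, the theorem overestimates the number of sweeps in this example only by a factor of two. In particular, the exponential dependence on $B$ is a property of the algorithm.

### 4.2 A tetrahedron

When the children of a region overlap, no bound in terms of the strength is possible.

**Proposition 7.** *There is a region graph with zero potentials such that, for every $t$, the supremum of $\Delta_t/\Delta_0$ over initial messages is $1$.*

**Proof:** Take four variables. The regions are the four triples and the six pairs, and each pair is a child of the two triples containing it. Let $\lambda_{ij\to\alpha}=Mz_{ij,\alpha}$, where $M>0$ and $z_{ij,\alpha}=\pm y_iy_j$. Use the minus sign for the three pairs of $123$, for $14$ in $124$, for $24$ in $234$, and for $34$ in $134$.

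Each pair receives both signs, so its $\delta$ vanishes. In each triple the three functions $z$ have product $-1$, so $\max\delta_\alpha=M$. Therefore $\Delta_0=4M+O(1)$.

Given one of the three $z$'s of a triple, the maximum of the sum of the other two is $1-z$. Hence $\mu_{\alpha\to ij}$ is within $\log2$ of $M-\lambda_{ij\to\alpha}$. An update applied to these initial messages thus moves the centered messages by $O(1)$, uniformly in $M$.

Each update is Lipschitz in the maximum norm, with a constant independent of $M$. By induction, $t$ sweeps move the centered messages by at most a constant depending only on $t$. Since $G_w$ is Lipschitz, $\Delta_t=\Delta_0-O_t(1)$. Let $M\to\infty$. $\square$

## 5. Extensions: overlapping regions and message pinning

The obstacle in Proposition 7 is a set of large messages that the updates barely change. We remove such messages directly. Consider an arbitrary region graph in which $|\mathcal Y_r|\le m$, $T_-\le T_r\le T_+$, and each region meets at most $D$ regions, itself included. Let $\Theta\ge\max_r\operatorname{osc}\theta_r$ at the current parameters, and put

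$$R=D(\Theta+T_+\log m),\qquad\beta=\frac1me^{-(\Theta+R)/T_-},\qquad\kappa_0=\frac{4mD^4T_+}{\beta T_-}.$$

To *pin* a region $r$, choose $a\in\arg\min\delta_r$ and substitute $a_i$ for $y_i$, for all $i\in r$, in every message. Only messages of regions meeting $r$ change. A *pinning pass* visits each region once and pins it if $\operatorname{osc}\delta_r>R$.

**Lemma 8.** *A pinning pass does not increase $G_w$, and afterwards $\operatorname{osc}\delta_r\le R$ for all $r$. Every minimizer of $G_w$ satisfies the same bound, and $b_r^w\ge\beta$.*

**Proof:** Pinning $r$ performs the same substitution in every $\delta_s$. So neither $\max\delta_s$ nor $\operatorname{osc}\delta_s$ increases, and $\delta_r$ becomes the constant $\min\delta_r$.

The term of $G_w$ indexed by $s$ lies between $\min\theta_s+\max\delta_s$ and $\max\theta_s+\max\delta_s+T_s\log m$. At most $D$ terms change, so $G_w$ increases by at most $R-\operatorname{osc}\delta_r$. This quantity is negative whenever the pass pins $r$. Later pins cannot raise an oscillation, so one pass suffices.

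A minimizer admits no decrease, so it already satisfies $\operatorname{osc}\delta_r\le R$. Then $\operatorname{osc}(\theta_r+\delta_r)\le\Theta+R$, which gives $b_r^w\ge\beta$. $\square$

We also need to realize a given reparameterization by small messages. In the next lemma, $\|\cdot\|_2$ and variances refer to uniform distributions, and $e$ ranges over the edges of the region graph.

**Lemma 9.** *For any messages $\lambda$ there are messages $\nu$ such that each $\delta_r(\nu)-\delta_r(\lambda)$ is constant and*

$$\sum_e\|\nu_e\|_2^2\le D^2\sum_r\operatorname{Var}\delta_r(\lambda).$$

**Proof:** For each variable choose an orthonormal basis of functions that contains the constant $1$. Products of basis functions form an orthonormal basis on every region. Fix a nonconstant product. At most $D$ regions contain all the variables on which it depends.

On the subgraph of these regions, the coefficients of this product in the messages form a flow. Its coefficient $x_r$ in $\delta_r(\lambda)$ is the net inflow at $r$. The $x_r$ sum to zero on each connected component, so they are also the net inflows of a flow on a spanning forest. This flow uses fewer than $D$ edges, each carrying at most $\sum_r|x_r|\le(D\sum_rx_r^2)^{1/2}$. Take it as the coefficients of $\nu$, and sum over the nonconstant products. $\square$

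**Theorem 10.** *On any region graph and from any starting point, the unmodified blending algorithm satisfies*

$$\Delta_{t+1}\le\Big(1-\frac1{\chi\kappa_0\,(2+\Delta_t/(\beta T_-))}\Big)\Delta_t .$$

*If a pinning pass precedes each sweep, then*

$$\Delta_{t+1}\le\Big(1-\frac1{\chi\kappa_0\,(1+R/T_-)}\Big)\Delta_t .$$

**Proof:** Let $\lambda,b,\Gamma$ refer to the start of the sweep. Put

$$u_r=\delta_r(\lambda-\lambda^w),\qquad o_r=\operatorname{osc}(u_r)/T_r,\qquad M=\max_ro_r.$$

We show that $\Gamma\le\kappa_0(1+M/2)S$.

We have $\mathrm{KL}(b_r^w\|b_r)=\log\mathbb Ee^{u_r/T_r}-\mathbb Eu_r/T_r$, with expectations under $b_r^w$. If $o_r>0$, Lemma 8 lets us write $b_r^w$ as a mixture in which the uniform distribution on a maximizer and a minimizer of $u_r$ has weight $2\beta$. Concavity of the logarithm and Jensen's inequality give

$$\mathrm{KL}(b_r^w\|b_r)\ge2\beta\log\cosh(o_r/2)\ge\frac{\beta o_r^2}{4+2o_r}. \tag{14}$$

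The last step follows by integrating $\tanh x\ge x/(1+x)$. By (3) and (14),

$$\sum_r\operatorname{Var}u_r\le\sum_r\frac{T_r^2o_r^2}4\le\frac{T_+(2+M)}{2\beta}\,\Gamma. \tag{15}$$

Next let $\nabla_e$ be the gradient of $G_w$ at $\lambda$ in the message on $e=(r,p)$. During the sweep, $b_s$ changes at most $D$ times. Let $S_s$ be the sum of the KL divergences of these changes, so that $S=\sum_sT_sS_s$ by (4). By Pinsker's inequality, $b_s$ stays within $\ell_1$ distance $\sqrt{2DS_s}$ of its initial value. The gradient on $e$ vanishes just after the update at $r$, so $\|\nabla_e\|_1^2\le4D(S_r+S_p)$. Each region lies on at most $D$ edges, and hence

$$\sum_e\|\nabla_e\|_1^2\le4D^2S/T_- . \tag{16}$$

Apply Lemma 9 to $\lambda-\lambda^w$ to obtain $\nu$. Convexity of $G_w$ and consistency of $b^w$ give

$$\Gamma\le\sum_r\langle b_r-b_r^w,u_r\rangle=\sum_r\langle b_r-b_r^w,\delta_r(\nu)\rangle=\sum_e\langle\nabla_e,\nu_e\rangle\le\sqrt m\sum_e\|\nabla_e\|_1\|\nu_e\|_2 .$$

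By Cauchy–Schwarz, Lemma 9, (15) and (16), we obtain $\Gamma^2\le\kappa_0(1+M/2)S\,\Gamma$, as claimed.

Put $x=\Delta_t/(\beta T_-)$. Since $\Gamma\le\Delta_t$, (14) gives $M^2\le(4+2M)x$, so $M\le2+2x$. After a pinning pass, Lemma 8 gives $M\le2R/T_-$, and the pass has not increased the gap. Both statements now follow from Lemma 4. $\square$

The iterates again stay in the ball of Theorem 5, so one value of $\Theta$ serves the whole run. Without pinning, each iteration lowers the gap by at least $\beta T_-/(3\chi\kappa_0)$ until the gap is below $\beta T_-$. From then on, each iteration multiplies it by at most $1-1/(3\chi\kappa_0)$. Proposition 7 shows that an initial slow phase can occur, and pinning removes it. None of $\kappa_0$, $R$ and $\beta$ involves the number of regions.

## 6. Related work

The program and the algorithm are those of Hazan et al. (2012), which builds on Hazan and Urtasun (2010); see also Meshi et al. (2010) and Hazan et al. (2016). For positive temperatures, their theorem gives convergence of the objective and the beliefs without a rate, and optimality of the limiting messages only if the messages converge. Theorems 5 and 10 give explicit rates for all these region graphs and counting numbers, with the quadratic regularizer.

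The closest results on learning are those of Hu and Obozinski (2018) and Lu et al. (2019). The former prove global linear convergence for a different algorithm, an inexact augmented Lagrangian method with an inner loop of stochastic clique updates. The latter prove a linear rate for learning with partial message passing under an unproved assumption that inference contracts the Euclidean error of the beliefs. Lemma 3 proves a counterpart of that assumption, for full sweeps and in relative entropy. General error-bound theory also gives linear rates for descent methods (Luo and Tseng, 1993; Wang and Lin, 2014), in terms of Hoffman constants and curvature bounds of the whole instance. We know of no earlier rate on general factor graphs whose inference constant depends only on the interaction strength.

For inference alone, Meshi et al. (2012) and Lee et al. (2020) give sublinear rates for smoothed message passing, and Peyré (2026) does so for general iterative Bregman projections. Bounds like (16) are standard in these works. Their constants are polynomial in $1/\epsilon$, so they remain preferable at very low temperature and modest accuracy. Meshi et al. (2015) obtain linear convergence by adding strongly convex terms to the objective. At zero temperature, Voráček and Werner (2024) prove convergence to a fixed point, which need not be optimal.

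For one matrix with fixed marginals, hyperbolic-tangent rates go back to the analysis of Sinkhorn's algorithm in Hilbert's metric by Franklin and Lorenz (1989). For $k$ marginals, Carlier (2022) proves a contraction factor of the form $1-e^{-O(kB)}/k$, and (12) removes the dependence on $k$ on finite spaces. Carlier et al. (2023) prove linear convergence when Sinkhorn steps alternate with proximal gradient steps on a parameterized cost, which is an analogue of blending for one factor.

Several of our tools are borrowed. Deducing convergence from the stability of entropic couplings is the approach of Chiarini et al. (2024). Lemma 1 is a reverse hypercontractive inequality (Mossel et al., 2013) in the entropic form of Kamath (2015). Its variance comparison follows Holley and Stroock (1987), and Chen and Xu (2026) integrate a Hessian comparison in the opposite direction. Identity (8) is the Pythagorean identity of Csiszár (1975). Lemma 9 uses the decomposition of Efron and Stein (1981), and Raghavendra and Steurer (2009) use a similar expansion to repair nearly consistent local distributions. Pinning is modeled on finite-energy arguments in statistical mechanics.

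## 7. Conclusion and Discussion

On factor graphs, replacing exact inference by a single sweep multiplies the standard iteration bound for learning by a constant that depends only on the strongest interaction. For pairwise models the best such one-step constant is $\cosh^2(B/2)$. On general region graphs a uniform contraction fails for the original algorithm and holds after pinning.

Several questions remain. For factors of arbitrary order our constant grows like $e^{5B}$, while the lower bound grows like $e^B$. We have not shown that the product $\kappa\chi$ is necessary when both terms are large, and we have not optimized the constants of Theorem 10. Our results do not cover $\epsilon=0$, or negative counting numbers other than those represented by monotone chains.
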